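# Fair Clustering with Only a Multiplicative Violation, for Any Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering every point has a color, and the share of each color in each cluster must lie between given positive bounds. The known polynomial-time constant-factor approximations for general bounds allow an additive violation. This can erase a small minority from a cluster, and it gives no guarantee for small clusters. We show that the additive violation can be replaced by an arbitrarily small multiplicative one. For any metric, any number of colors and any bounds, we find in polynomial time a clustering in which every share respects its bounds up to a factor $1\pm\epsilon$. Its $k$-center, $k$-median or $k$-means cost is at most $\mathrm{poly}(1/\epsilon)$ times that of the best exactly fair clustering. The ratio does not depend on $k$, the number of colors, the bounds or the cluster sizes. For $k$-median and $k$-means we also prove that a polynomial dependence on $1/\epsilon$ is necessary.

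## 1 Introduction

When clusters decide who receives a service or an offer, their demographic composition matters. Fair clustering [1, 2, 3] gives each point a color and requires that color $h$ make up between a $\beta_h$ and an $\alpha_h$ fraction of every cluster.

The constant-factor algorithms for general bounds meet this requirement only up to a few points per color and cluster [2, 3]. If a color is entitled to one point of a cluster, it may receive none. Esmaeili, Brubach, Srinivasan and Dickerson [4] met the same obstacle when they maximized fairness under a bound $U$ on the cost. Their error is inversely proportional to the size of the smallest cluster in any clustering of cost $O(U)$, and this size may be 1. They also related exact fairness under a generous cost bound to the open problem of a true approximation for fair clustering.

It is therefore natural to ask whether a constant-factor increase in cost can buy nearly correct proportions for *every* color in *every* cluster.

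**Our Contributions.** We show that it can, in the full model of [4]. Theorem 6.1 meets all proportion bounds within a factor $1\pm\epsilon$, at a cost that is $\mathrm{poly}(1/\epsilon)$ times optimal. Equivalently, it meets the bounds exactly and competes with the optimum for slightly stricter bounds. The running time is polynomial in the number of colors and in $1/\epsilon$. Theorem 5.1 shows that for $k$-median and $k$-means the best ratio achievable in such time is $(1/\epsilon)^{\Theta(1)}$.

As in [4], all lower bounds must be positive. We do not determine the best exponent, nor whether the dependence on $\epsilon$ can be removed for a fixed number of colors. The proofs appear in Appendix A.

## 2 Related Work

Chierichetti et al. [1] introduced fair clustering for two colors. Bera et al. [2] and Bercea et al. [3] gave constant-factor approximations for general bounds with additive violation. Without violation, constant factors are known in time exponential in $k$ [5]. For $k$-median with $\ell$ colors there is an $O(\log k)$-approximation in time $n^{O(\ell)}$ [6]. The tradeoff between cost and fairness is studied in [4] and, in exponential time, in [7].

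For the different notion of pairwise fairness, Vakilian [8] obtains ratios $O(\log k)$ for $k$-median and $O(k\log k)$ for $k$-means without violation, improving on [9]. For correlation clustering, Ahmadian and Negahbani [10] allow a violation proportional to the cluster size. Their violation bound is never below one point, and their ratio depends on the smallest $\alpha_h$.

The closest results in spirit concern capacitated $k$-median with capacities violated by a factor $1+\epsilon$ [11, 12, 13]. From these works and from Li [14] we take round-or-cut over small isolated sets, and the idea that $\Theta(1/\epsilon)$ representatives can absorb a rounding error. The representatives come from the filtering of [15], and our merging rule resembles Ward's linkage [16]. The new difficulty is that a single family of merges must correct the rounding errors of arbitrarily many colors, in both directions and at many scales.

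## 3 Preliminaries

We have a set $\mathcal C$ of $n$ points, possibly coinciding, in a metric $d$. A clustering chooses at most $k$ centers from a candidate set and an assignment $\phi$. Its cost is $(\sum_j d^p(j,\phi(j)))^{1/p}$, where $p=1,2,\infty$ give $k$-median, $k$-means and $k$-center. For finite $p$ we call the $p$-th power of the cost the *$p$-cost*. Both notions extend to fractional assignments.

There are $\ell$ colors, and $\mathcal C^h$ is the set of points of color $h$. Given $0<\beta_h\le\alpha_h\le1$, a clustering is *fair* if $\beta_h|C|\le|C\cap\mathcal C^h|\le\alpha_h|C|$ for every cluster $C$ and color $h$.

We use three standard facts.

**Fact 3.1** (flow integrality; see [3]). Suppose a fractional assignment respects integer lower and upper bounds on the size and the color counts of each cluster. Then so does an integral assignment within its support and of no greater cost. A minimum-cost flow finds the cheapest assignment respecting the bounds.

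**Fact 3.2** (see [2, 4]). Take a clustering of cost $Y$ with any number of centers, and a color-blind $k$-clustering of cost $Y_0$. Send each cluster to the color-blind center nearest to its own center. The result has cost at most $2Y+Y_0$.

**Fact 3.3** (Minkowski's inequality). In a fractional assignment, move amounts $m_i$ between centers at distances $d_i$, with no center giving more than it holds. The cost rises by at most $(\sum_i m_id_i^p)^{1/p}$.

## 4 $\epsilon$-Fair Clustering Under a Bounded Cost

Call a clustering *$\epsilon$-fair* if, for every cluster $C$ and color $h$,
$$(1-\epsilon)\beta_h|C|\le|C\cap\mathcal C^h|\le(1+\epsilon)\alpha_h|C|.$$
For $\epsilon<1$, every nonempty cluster then contains every color. Merging clusters preserves $\epsilon$-fairness.

Given a bound $U$, our task is either to report correctly that no fair clustering has cost at most $U$, or to return an $\epsilon$-fair clustering of cost not much above $U$.

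## 5 Hardness

The increase in cost must grow polynomially as $\epsilon$ shrinks.

**Theorem 5.1.** Let $p\in\{1,2\}$, and let $1/\epsilon$ be given in unary. It is NP-hard to distinguish instances with a fair clustering of cost at most $U$ from instances with no $\epsilon$-fair clustering of cost at most $\epsilon^{-1/8}U$.

## 6 Algorithms

**Theorem 6.1.** For $\epsilon\in(0,1/2]$ there is an algorithm, polynomial in the input size and $1/\epsilon$, that either correctly reports that no fair clustering has cost at most $U$, or returns an $\epsilon$-fair clustering with at most $k$ centers.

- For $k$-center, the cost is $O(1/\epsilon)\,U$.
- For $p\in\{1,2\}$, the expected $p$-cost is $O(\epsilon^{-7-p}\log(1/\epsilon))\,U^p$.

Which of the two outcomes occurs does not depend on the random choices, and $\epsilon$-fairness always holds.

Searching over $U$ by doubling gives an approximation algorithm. We also obtain the following.

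**Corollary 6.2.** The following hold with the running time and cost of Theorem 6.1.

(a) If a clustering of cost at most $U$ is fair for the bounds $\beta_h/(1-\epsilon)$ and $\alpha_h/(1+\epsilon)$, we find one that is exactly fair for $\beta_h$ and $\alpha_h$.

(b) Consider the clusterings of cost at most $U$ in which every cluster contains every color. If one has all shares in $[\beta_h-\Delta,\alpha_h+\Delta]$, which is the egalitarian objective of [4], we achieve $\Delta+2\epsilon$. If one has all shares in $[(1-t)\beta_h,(1+t)\alpha_h]$ with $t\le1$, we achieve $t+4\epsilon$.

The $k$-center case is short and is treated in Appendix A. Below, $p\in\{1,2\}$. Set
$$\delta=1/\lceil10/\epsilon\rceil,\qquad K=2/\delta,\qquad c=1/(30K^2).$$
We may assume $\beta_h\ge1/n$. Round each $\beta_h$ down and each $\alpha_h$ up to an integer power of $1+\delta$.

> **Algorithm 1**
> 1. Solve a strengthened LP and move its solution to a set of *sites*.
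> 2. Perform the merges that the LP pays for substantially, obtaining *regions*.
> 3. Sample further merges, using *hubs*, to obtain the clusters.
> 4. Assign the points by one minimum-cost flow, and apply Fact 3.2.

### 6.1 The Linear Program

For $i,j\in\mathcal C$, the variable $x_{ij}\ge0$ assigns $j$ to a center at $i$. The number of centers is unrestricted. Write $x(I,J)=\sum_{i\in I,j\in J}x_{ij}$. The basic constraints, for all $i,j,h$, are
$$\sum_{i,j}x_{ij}d^p(i,j)\le(2U)^p,\qquad x(\mathcal C,j)=1,\qquad x_{ij}\le x(i,\mathcal C^h),$$
$$\beta_hx(i,\mathcal C)\le x(i,\mathcal C^h)\le\alpha_hx(i,\mathcal C).\tag{1}$$
For nonempty $J\subseteq\mathcal C$, let $D(J)=x(J,\mathcal C\setminus J)+x(\mathcal C\setminus J,J)$. We add the cuts
$$\lceil(1-\delta)\beta_h|J|\rceil-\Big(\beta_h+\tfrac1{\delta|J|}\Big)D(J)\le x(J,\mathcal C^h)\le\lfloor(1+\delta)\alpha_h|J|\rfloor+\Big(\alpha_h+\tfrac1{\delta|J|}\Big)D(J).\tag{2}$$

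Given $x$, put $d_j=\sum_ix_{ij}d(i,j)$. Scan the points by increasing $d_j$, and make $j$ a *site* unless an earlier site is within $4d_j$. Let $V$ be the set of sites and $v(j)$ the site nearest to $j$. For nonempty $S\subseteq V$ define
$$J(S)=\{j:v(j)\in S\},\qquad a_h(S)=x(J(S),\mathcal C^h),\qquad M(S)=\sum_ha_h(S),$$
$$\mathrm{lo}_h(S)=\lceil(1-2\delta)\beta_hM(S)\rceil,\qquad \mathrm{up}_h(S)=\lfloor(1+2\delta)\alpha_hM(S)\rfloor,$$
$$\eta(S)=\min\Big\{1,\frac{4D(J(S))}{\delta M(S)}\Big\}.$$
Informally, $\eta(S)$ is the probability with which the LP joins $S$ to its surroundings. Section 6.2 builds from $x$ a laminar family of sets of sites, called *nodes*.

**Lemma 6.3.** In polynomial time we either certify that no fair clustering has cost at most $U$, or find $x$ satisfying (1) and the following.

(a) For every site $v$ and color $h$, $a_h(v)\ge1/2$. Hence $M(v)\ge\ell/2$.

(b) $\sum_{i,j}x_{ij}\big(d^p(j,v(i))+d^p(v(i),v(j))\big)=O(U^p)$.

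(c) For every node $S$ and color $h$,
$$\mathrm{lo}_h(S)-\eta(S)\le a_h(S)\le\mathrm{up}_h(S)+\eta(S).\tag{3}$$

### 6.2 A Hierarchy of Merges

Initially every singleton is *active* and is its own center, and the set $Z$ of *frozen* sites is empty. While possible, perform the operation of least price among the following.

- *Merge* active sets $A,B$ with $M(A)\le M(B)$, at price $M(A)d^p(A,B)$. They are replaced by their *parent* $A\cup B$, which inherits the center of $B$. If the parent has at least $K$ sites, it is frozen at once and called a *core*. Otherwise it is active.
- *Freeze* an active set $A$, at price $M(A)d^p(A,Z)$, provided $Z\neq\emptyset$.

In both cases $A$ is the *mover*, and a pair of sites realizing the distance is the *link*. The links form a forest.

The *nodes* are the sets that were ever active, so each has fewer than $K$ sites. Let $\kappa(S)$ be the price at which node $S$ was merged or frozen. If $|V|<K$, then $V$ is a node with $\eta(V)=0$, and we put $\kappa(V)=0$.

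Cores and frozen nodes are *blocks*. A frozen node $X$ points to the block $\pi(X)$ at the other end of its link. The blocks thus form a forest rooted at the cores.

We maintain a partition of $V$ into parts with centers, initially the singletons. A part is *large* if it has at least $K$ sites. We *open* a family of nodes in two steps.

1. For each opened node that has a parent, make the parent a part, unless it already lies inside one.
2. For each opened node that is a block, mark it and its successive ancestors until they contain at least $K$ sites. Visit the marked blocks outside large parts, children first. At block $X$, let $Y$ be the union of $X$ and the sets handed up by its children. Apply the first rule that fits.
   - If $|Y|\ge K$, make $Y$ a part, with the center of $X$.
   - If $\pi(X)$ lies in a large part, add $Y$ to that part.
   - If $\pi(X)$ is marked, hand $Y$ up to it.
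   - Otherwise do nothing.

Opening only coarsens the partition. Every part is a node or a large union of blocks.

**Lemma 6.4.**

(a) $\sum_S\eta(S)\kappa(S)=O(K^2)U^p$, where the sum is over all nodes.

(b) If the parent of $S$ is a node, any two sites $u,w$ of the parent satisfy $d^p(u,w)\le2K^p\kappa(S)/\ell$.

(c) After one or two rounds of opening, each opened node lies in a part that is large or contains its parent. Moreover,
$$\sum_{u\in V}M(u)\,d^p(u,\text{center of the part of }u)=O(K^{p+1})\sum_{S\text{ opened}}\kappa(S).$$

### 6.3 Regions and Hubs

In the first round we open all nodes with $\eta(S)\ge c$. The resulting parts are the *regions*, and each is located at its center. A node is *whole* if it is a union of regions. A whole node was not opened, so it has $\eta(S)<c$.

Very light sets will keep exactly their own color counts. For a whole node with $M(S)<1/\delta$, we redefine
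$$\mathrm{lo}_h(S)=\mathrm{up}_h(S)=|J(S)\cap\mathcal C^h|.$$
A whole node $T$ is *tight* for the lower bound of $h$ if $\sum_G\mathrm{lo}_h(G)=\mathrm{lo}_h(T)$, where the sum is over its regions. A whole node $S\ne V$ *serves* that lower bound if one of the following holds:

- $S$ is a block, or its parent is a core;
- its parent $T$ is a node with $\beta_hM(T)\ge1/\delta$;
- its parent is a node that is not tight.

For upper bounds, use $\mathrm{up}_h$ and $\alpha_h$ in the same definitions. Opening a node creates slack in every bound that it serves.

We divide the $2\ell$ bounds into *classes*. If $\ell<2/\delta$, each bound is its own class. Otherwise a class consists of the lower bounds, or the upper bounds, of one value. In the latter case nothing was redefined, so serving depends only on the class.

**Lemma 6.5.**

(a) For a whole node, the interval $[\mathrm{lo}_h,\mathrm{up}_h]$ is nonempty, lies inside the original interval, and satisfies (3). On whole nodes and large sets, $\mathrm{lo}_h$ is subadditive and $\mathrm{up}_h$ is superadditive under disjoint unions.

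(b) If $|S|\ge K$, then $\mathrm{lo}_h(S)+|S|/K\le a_h(S)\le\mathrm{up}_h(S)-|S|/K$.

(c) Every whole node other than $V$ serves all but $W=O(K\log K)$ classes.

We cannot afford to open all whole nodes, so we sample some. A *token* is a pair $t=(G,S)$ of a region $G$ and a node $S\supseteq G$ with $\eta(S)>0$. It sits at $G$, has weight $w_t=\eta(S)<c$, and serves what $S$ serves.

Let $\tilde d$ be the shortest-path metric on the regions with edge lengths $d^p$. Given a set of tokens, let $\rho(G)$ be the least $r$ such that those within $\tilde d$-distance $r$ of $G$ weigh at least $c$. If their total weight is below $c$, then $\rho=\infty$ and we choose no hubs for that set.

**Lemma 6.6.** From a set of tokens of weight at least $c$ we can sample *hubs* in polynomial time, and assign every token to a hub, so that the following hold.

(a) Token $t$ is a hub with probability at most $w_t/c$.

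(b) Each hub is assigned weight at most $4c$, and each token $t$ is within $\tilde d$-distance $12\rho(t)$ of its hub.

(c) Let $0\le e_t\le w_t$. Suppose we ship an amount $e_t$ of one color from each token to its hub, or ship all these amounts in reverse. If every region holds at least $1/4$ of that color besides the amounts shipped, this can be done with a cost increase of $O\big((\sum_te_t\rho(t))^{1/p}\big)$.

Apply Lemma 6.6 to all tokens, and call the result the *main system*. Then, for each class, apply it to the tokens that serve the class but whose main hub does not. This is the *system of that class*. By Lemma 6.5(c), a token belongs to at most $W+1$ systems. This is why the number of colors does not enter the cost.

In the second round we open the node of every hub. The resulting parts are the *clusters*.

### 6.4 The Rounding Scheme and Its Guarantees

Each region misses its integer bounds by less than $c$. Shipping all these errors to hubs can be too expensive, because the hubs may be far away. The key lemma shows that every error can either be shipped cheaply or be cancelled.

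Let $A$ be the $p$-cost of sending each $x_{ij}$ to the region containing $v(i)$.

**Lemma 6.7.** For every outcome of the sampling, there is a fractional assignment to the regions with $p$-cost $O(A+K^{p+2}U^p)$ whose color counts $b_h(G)$ satisfy the following.

(a) $|b_h(G)-a_h(G)|\le21Kc$.

(b) If $b_h(G)$ violates $\mathrm{lo}_h(G)$ or $\mathrm{up}_h(G)$, then a hub serving that bound sits at $G$.

**Lemma 6.8.** Every cluster $C$ satisfies $\mathrm{lo}_h(C)\le b_h(C)\le\mathrm{up}_h(C)$ for all $h$, and $|\sum_hb_h(C)-M(C)|\le\delta M(C)$.

The algorithm need not compute $b$. It computes the cheapest integral assignment in which each cluster $C$ has color counts in $[\mathrm{lo}_h(C),\mathrm{up}_h(C)]$ and size between $\lfloor(1-\delta)M(C)\rfloor$ and $\lceil(1+\delta)M(C)\rceil$.

## Appendix A: Omitted Proofs

### Proof of Theorem 5.1

Satisfiability is NP-hard when each clause has at most three literals and each variable occurs in at most three clauses [17]. Let $N$ be a sufficiently large bound on the numbers of variables and clauses. Set $\Lambda=N^4$ and $\epsilon=1/(8N^{10})$.

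Give each clause $h$ its own prime $r_h\le N^2$, and a color with bounds $\beta_h=1/(\Lambda^2r_h)$ and $\alpha_h=1$. Add a filler color with bounds $1/2$ and $1$. For a literal $z$, put
$$P_z=\prod_{h\ni z}r_h\le N^6,\qquad\Theta_z=\Lambda^2P_z,\qquad q_{z,h}=\lceil P_z/r_h\rceil.$$

Each literal is a location and a candidate center, and $k$ is the number of literals. Complementary literals are at distance 1, and all other pairs are at distance $\Lambda^{1/p}$. Place the points as follows.

- Location $z$ holds $\Theta_z-\Lambda$ points: $q_{z,h}$ of each clause color $h$, and the rest filler.
- Each positive literal holds $4\Lambda$ additional filler points.
- For each clause $h$, there are $|h|-1$ spare points of its color at arbitrary locations.

Suppose the formula is satisfiable. Send each variable's additional filler to its false literal. Give a spare point of color $h$ to each false literal of $h$. A true literal has size at most $\Theta_z$, so $q_{z,h}$ points of color $h$ suffice. A false literal has size at most $\Theta_z+\Lambda^2$, so it needs at most $\lceil(P_z+1)/r_h\rceil$ such points. This number is $q_{z,h}+1$ if $z\in h$, and $q_{z,h}$ otherwise. Filler is a majority everywhere. The clustering is therefore fair, with $p$-cost at most $U^p:=6\Lambda N$.

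Conversely, take an $\epsilon$-fair clustering of $p$-cost at most $\Lambda^2/4$. At most $\Lambda^2/4$ points change location, and at most $\Lambda/4$ change variable. Each cluster size $s_z$ is at most $2\Lambda^2N^6$, so
$$(1-\epsilon)s_z\ge s_z-\Lambda/4>\Theta_z-\Lambda^2.$$
Hence $z$ receives at least $q_{z,h}$ points of color $h$.

For each variable, some literal has $s_z\ge\Theta_z+\Lambda/2$. Declare one such literal false. It receives at least $q_{z,h}+1$ points for every clause $h\ni z$. There are only $|h|-1$ spare points, so every clause has a true literal.

The gap in cost is $(N^3/24)^{1/p}\ge\epsilon^{-1/8}$. ∎

### Proof of Lemma 6.3

Take a fair clustering of cost at most $U$, and move each center to the nearest point of its cluster. This at most doubles every distance. Each nonempty cluster contains every color, so (1) holds.

The clusters centered in $J$ have total size within $D(J)$ of $|J|$. If $D(J)\le\delta|J|$, then (2) follows from fairness and integrality. Otherwise $D(J)/(\delta|J|)>1$, which pays for the ceiling and the floor. So (2) is valid.

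Run the ellipsoid method on (1) and (2). At a point satisfying (1), build the hierarchy and test (2) for the sets $J(S)$ of its nodes. If no test fails, stop. In polynomial time we either stop or prove the system infeasible.

(a) Distinct sites $v,w$ are more than $4\max(d_v,d_w)$ apart, so all points within $2d_v$ of $v$ belong to $J(v)$. By Markov's inequality, $x(J(v),v)\ge1/2$. Now sum $x_{iv}\le x(i,\mathcal C^h)$ over $i\in J(v)$.

(b) We have $d(j,v(j))\le4d_j$ and $d(i,v(i))\le d(i,j)+4d_j$. Both distances in (b) are therefore at most $2d(i,j)+8d_j$. By Jensen's inequality, $\sum_jd_j^p\le(2U)^p$.

(c) Write $M=M(S)$, $J=J(S)$ and $D=D(J)$. We always have $\beta_hM\le a_h(S)\le\alpha_hM$, which settles the case $\eta(S)=1$. Otherwise $\big||J|-M\big|\le D<\delta M/4$.

If $\beta_hM\ge1/(2\delta)$, then $\mathrm{lo}_h(S)\le\beta_hM\le a_h(S)$. If not, (2) gives
$$\mathrm{lo}_h(S)-a_h(S)\le\Big(\frac1{2\delta M}+\frac2{\delta M}\Big)D\le\eta(S).$$
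The upper bound is symmetric. ∎

### Proof of Lemma 6.4

A newly available operation costs at least as much as some operation available just before. So prices never decrease.

When node $S$ is merged or frozen, the nearest site outside $S$ is active or frozen. Hence
$$\kappa(S)\le M(S)\,d^p(S,V\setminus S).\tag{4}$$
In particular, a link with mover $B$ has length exactly $d(B,V\setminus B)$.

(a) By (4), $\eta(S)\kappa(S)\le(4/\delta)\,D(J(S))\,d^p(S,V\setminus S)$. A pair $(i,j)$ counted in $D(J(S))$ has $d(v(i),v(j))\ge d(S,V\setminus S)$. Each pair is counted for fewer than $2K$ nodes. Apply Lemma 6.3(b).

(b) The two sites are joined by fewer than $K$ links. Each link has price at most $\kappa(S)$ and a mover of mass at least $\ell/2$.

(c) Step 1 handles the nodes that have parents. Suppose the set $Y$ containing an opened block is abandoned at $X$. Then $\pi(X)$ is unmarked, so $Y$ contains the entire marked chain of that block. This gives $|Y|\ge K$, a contradiction. So every opened block ends in a large part.

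For the cost, let $u$ be a site and $w\neq u$ the center of its part. Charge $u$ to an opened node $S$ whose parent or marked chain contains $u$ and caused its last change of center. Each opened node is charged by $O(K)$ sites.

The link path from $u$ to $w$ has at most $4K$ links. Indeed, a block has fewer than $2K$ sites, and each round extends the path by fewer than $K$. All links on the path were made no later than the operation on $S$.

Take the longest link $e$ on this path, and among ties the latest. Let $B$ be its mover. By the rule for inheriting centers, $w\notin B$. If also $u\notin B$, the path has a second link with exactly one end in $B$. That link is later than $e$, because no link leaves an active set. Its length is at least $d(B,V\setminus B)$, which is the length of $e$. This contradicts the choice of $e$.

So $u\in B$, and $M(u)\,d^p(u,w)\le(4K)^p\kappa(S)$. ∎

### Proof of Lemma 6.5

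(a) The original interval has integer ends and satisfies (3) with $\eta(S)<c<1/2$, so it is nonempty.

If $M(S)<1/\delta$, the integer $|J(S)\cap\mathcal C^h|$ differs from $a_h(S)$ by at most $D(J(S))\le\eta(S)$. So (3) still holds. This integer is within $2c<1$ of the original interval, and hence inside it.

The redefined bounds are additive among sets of mass below $1/\delta$. For a heavier union, use the subadditivity of ceilings and the superadditivity of floors, together with the inclusion just proved.

(b) We have $\mathrm{lo}_h(S)\le(1-2\delta)a_h(S)+1$ and $\mathrm{up}_h(S)\ge(1+2\delta)a_h(S)-1$. Also $2\delta a_h(S)-1\ge\delta|S|-1\ge|S|/K$.

(c) If $\ell<2/\delta$, there are only $O(K)$ classes. Otherwise, suppose the parent $T$ is a node. If $\beta_hM(T)\le1$, then $\mathrm{lo}_h(T)=1$. Since $T$ has at least two regions, it is not tight. Moreover $\alpha_hM(T)\ge a_h(T)\ge1$ always holds. So an unserved class has its value in $[1/M(T),\,1/(\delta M(T))]$. This range contains $O(K\log K)$ powers of $1+\delta$. ∎

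### Proof of Lemma 6.6

*Trees.* The function $\rho$ is 1-Lipschitz for $\tilde d$. Scan the regions by increasing $\rho$, and make $G$ a root unless an earlier root is within $2\rho(G)$. Take a shortest-path forest to the set of roots.

A region $G$ in the tree of root $r$ has depth at most $2\rho(G)$, so $\rho(r)\le3\rho(G)$. Every other root is more than $2\rho(r)$ from $r$, so the tree contains the ball of radius $\rho(r)$ around $r$. We treat each tree separately.

The *level* of a token $t$ is $\lceil\log_2\max\{\mathrm{depth}(t),\rho(r)\}\rceil$, possibly $-\infty$. Thus $2^{\mathrm{level}(t)}\le6\rho(t)$. The lowest level has weight at least $c$.

*Bundles.* For each level, sweep the tree from the leaves up. A region holds its own tokens of that level and at most one packet from each child. Each of these items weighs less than $c$. While they weigh at least $c$ in total, remove a minimal collection of weight at least $c$ and call it a *bundle*. Hand the rest up as one packet. A bundle weighs less than $2c$.

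At the root, each level leaves a remainder of weight below $c$. List the remainders by increasing level. Combine consecutive ones into *batches* of weight in $[c,2c)$, except that the last batch may be lighter.

Every bundle, and every batch of weight at least $c$, samples one of its tokens as a hub, in proportion to weight. Tokens are assigned as follows.

- A bundle uses its own hub. Its tokens travel up to the region where the bundle was formed, and then down.
- A batch uses the hub of the preceding batch, traveling through the root.
- The first batch uses the hub of a bundle of the lowest level, also through the root.

The level of a hub never exceeds that of a token assigned to it. This proves (a) and (b).

*Shipping.* To *shift* an amount along a path, let every region on the path pass that amount to the next, all at once. Several shifts can be done together if each region is interior to a total amount of at most $1/4$. In Fact 3.3, each shift contributes its amount times the $\tilde d$-length of its path.

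Give the edge from $G$ to its parent the *band* $\lceil\log_2\mathrm{depth}(G)\rceil$. The upward route of a token of level $j$ splits into segments of bands $j-s$, for $s=0,1,\dots$. The segment of band $j-s$ has length at most $2^{j-s}$, and we shift along it in stage $s$. Split the downward routes in the same way, using the level of the hub, and run their stages by decreasing $s$. Between stages, each amount waits at the end of its segment.

In stage $s$, a region whose parent edge has band $i$ is interior only to segments of level $i+s$. Only one packet of that level crossed this edge. The load is therefore below $c$ going up. Going down it is at most $6c$, since it comes from at most one bundle and two batches. So all shifts are feasible.

The total increase in cost is at most
$$2\sum_{s\ge0}\Big(6\cdot2^{-s}\sum_te_t\rho(t)\Big)^{1/p},$$
which proves (c). For the reverse direction, run the stages backwards. ∎

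### Proof of Lemma 6.7

Fix a color and omit its subscript. Large regions respect their bounds by Lemma 6.5(b). Every other region misses them by less than $c$.

**Step 1: balancing inside tight nodes.** By subadditivity, a whole node inside a tight node is tight. Visit the nodes that are tight for the lower bound, from small to large. Inside such a node $T$, move mass from regions above $\mathrm{lo}$ to regions below $\mathrm{lo}$, never crossing $\mathrm{lo}$, until one of the two kinds is gone.

By tightness and (3), the shortfall left in $T$ is at most $\eta(T)$. The amount moved at $T$ is thus at most the sum of $\eta$ over its two children. No mass moves twice.

Then do the same for the upper bound. For this we need every whole node $T$ to still hold at most $\mathrm{up}(T)+\eta(T)$. This is clear unless $T$ received mass from outside. In that case $T$ had a shortfall after its own visit. All its regions then stayed at or below $\mathrm{lo}\le\mathrm{up}$, so $T$ holds at most $\mathrm{up}(T)$. The second pass increases no shortfall.

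Call the new counts $a'$. They differ from $a$ by at most $2Kc$ per region. Let $x'$ be the resulting assignment of this color, and $X$ its $p$-cost. By Fact 3.3 and Lemma 6.4(a,b), the values $X$ sum over all colors to $O(A+K^{p+2}U^p)$.

Suppose region $G$ still violates a bound, by $e_G>0$. Let $S\supseteq G$ be the largest node tight for that bound. Then $e_G\le\eta(S)$, so $(G,S)$ is a token. By maximality, it serves the bound.

Use this token in the main system if its main hub serves the bound, or if the main system has no hubs. Otherwise use it in the system of the bound's class. Let $\rho_G$ be the value of $\rho(G)$ in the chosen system. Replace $\infty$ by a sufficiently large number.

At most three systems are involved, and for every region $H$,
$$\sum\{e_G:\tilde d(G,H)<\rho_G/2\}\le3c.\tag{5}$$
To see this, take the farthest such $G$ in one system. All the others in that system are at distance less than $\rho_G$ from $G$. So their tokens, together with that of $G$, weigh less than $c$.

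**Step 2: an integral assignment.** Consider the integral assignments that round every $a'(G)$ up or down. These exist by Fact 3.1. Call a violating region *safe* if its rounded count respects its bounds, and *unsafe* otherwise. The rounded count differs from $a'(G)$ by $e_G$ in the first case, and by $1-e_G\ge1/2$ in the second. All other regions respect their bounds under either rounding.

Choose such an assignment $y$, of $p$-cost $Y$, minimizing
$$Y+\tfrac1{64}R,\qquad\text{where }R=\sum_{G\text{ unsafe}}\rho_G.$$
We claim that $Y+R=O(X)$.

Decompose $x'-y$ into alternating paths and cycles $P$ with weights $f_P$, without cancellation. Paths begin and end at regions. The paths with an end at $G$ have total weight equal to the rounding error at $G$.

Let $\mathrm{old}(P)$ be the sum of $d^p$ over the edges of $P$ in $y$, and $\mathrm{new}(P)$ the sum over its other edges. Then
$$\sum_Pf_P\,\mathrm{old}(P)\le Y,\qquad\sum_Pf_P\,\mathrm{new}(P)\le X,\qquad\sum_Pf_P\big(\mathrm{old}(P)-\mathrm{new}(P)\big)=Y-X.$$
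Any two regions on $P$ are within $\tilde d$-distance $\mathrm{len}(P):=2(\mathrm{old}(P)+\mathrm{new}(P))$.

Call $P$ *short* if it has a safe end $G$ with $\mathrm{len}(P)<\rho_G/4$, and *long* otherwise. Cycles count as long. By (5), the short paths through any region weigh at most $3c$. This has two consequences.

- $\sum_{P\text{ short}}f_P\,\mathrm{old}(P)\le3cY$.
- The long paths with an end at a given unsafe region weigh at least $1/4$.

Switching $y$ along $P$ gives another admissible assignment, with the opposite rounding at the ends of $P$. For long $P$, the minimality of $y$ therefore gives
$$\mathrm{old}(P)-\mathrm{new}(P)+\tfrac1{64}\sum_{\text{unsafe ends}}\rho_G\;\le\;\tfrac1{64}\sum_{\text{safe ends}}\rho_G\;\le\;\tfrac14\big(\mathrm{old}(P)+\mathrm{new}(P)\big).$$
Multiply by $f_P$ and sum over all long $P$:
$$(1-3c)Y-X+R/256\le(Y+X)/4.$$
The claim follows. In particular, no unsafe region has an artificially large $\rho_G$, so every unsafe region has a hub.

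**Step 3: cancelling and shipping.** Keep all long paths and cycles. Also keep each short path that joins a safe $G$ to an unsafe $H$ with $\rho_G\le50\rho_H$. Drop the other short paths.

Add the kept paths and cycles to $y$, with their weights. The resulting fractional assignment has $p$-cost at most $X+Y$. Its counts lie between those of $y$ and $a'$, and within $3c$ of $a'$. Its only violations are of three kinds.

(i) A safe $G$ violates its bound by the weight $e'_G\le e_G$ of the kept paths with an end there. Each such path has $\rho_G\le4\,\mathrm{len}(P)$ or $\rho_G\le50\rho_H$. So $\sum_Ge'_G\rho_G=O(X)$, and $G$ has a hub whenever $e'_G>0$.

(ii) An unsafe $H$ has its original violation $e_H$. Here $\sum_He_H\rho_H\le R=O(X)$.

(iii) An unsafe $H$ has a further violation $f_P$ for each dropped path $P$ with an end there.

Ship the violations (i) and (ii) to or from their hubs. Lemma 6.6(c), applied once per system and direction, bounds the increase in cost by $O(X^{1/p})$.

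For (iii), shift $f_P$ along a $\tilde d$-shortest path between $H$ and its hub. The other end $G$ of $P$ is safe and has $\rho_G>50\rho_H$. Every region on the shift is therefore within $\rho_G/4+12\rho_H<\rho_G/2$ of $G$. By (5), these shifts load each region by at most $3c$, so they can be done together. They raise the cost by at most $(12R)^{1/p}$.

Now a bound can be violated only where a hub serving it has given or received mass. This proves (b).

A region holds fewer than $K$ tokens. Its count has changed by at most

- $2Kc$ in Step 1,
- $3c$ from dropped paths,
- $c$ from its own shipment,
- $3c$ from the shifts in (iii), and
- $12Kc$ from its hubs in the three systems.

The total is at most $21Kc$, which proves (a). By Lemma 6.3(a), every region thus retains at least $1/4$ throughout, as the shifts require. The final $p$-cost of this color is $O(X)$. ∎

### Proof of Lemma 6.8

By Lemma 6.7(a), every region satisfies $|b_h(G)-a_h(G)|\le1/K$ and $b_h(G)\ge\mathrm{lo}_h(G)-1/K$. Its total mass changes by at most $\ell/K\le\delta M(G)$. This proves the bound on the size.

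We check the lower bound of $h$; the upper bound is symmetric. If $C$ is large, use Lemma 6.5(b). Otherwise $C$ is a whole node with fewer than $K$ regions. If none of them is below its bound, subadditivity suffices.

In the remaining case, $C$ contains a hub serving the bound. The node of that hub was opened and $C$ is not large. So the node has a parent $T\subseteq C$, which is itself a node. There are two possibilities.

- If $\beta_hM(T)\ge1/\delta$, then $\mathrm{lo}_h(C)\le\beta_hM(C)-1\le a_h(C)-1\le b_h(C)$.
- If $T$ is not tight, subadditivity gives $\mathrm{lo}_h(C)\le\sum_{G\subseteq C}\mathrm{lo}_h(G)-1\le b_h(C)$. ∎

### Proof of Theorem 6.1

Run a deterministic color-blind $\gamma$-approximation with $\gamma=O(1)$. If its cost exceeds $\gamma U$, report infeasibility. Otherwise, by Fact 3.2, it suffices to find a cheap $\epsilon$-fair clustering with any number of centers.

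*The cases $p=1,2$.* By Lemma 6.8 and Fact 3.1, the final flow problem is feasible.

Each cluster has size in $(1\pm2\delta)M(C)$. If $M(C)\ge1/\delta$, this follows from the size constraint. Otherwise the size is exactly $|J(C)|$, which is within $\delta M(C)/4$ of $M(C)$.

The color counts lie between $(1-2\delta)\beta_hM(C)$ and $(1+2\delta)\alpha_hM(C)$. Allowing for the initial rounding of the bounds, each share is between $1-5\delta$ times its lower bound and $1+7\delta$ times its upper bound. So the clustering is $\epsilon$-fair.

We turn to the cost. By Lemma 6.4(a), the nodes opened in the first round have total price $O(K^2/c)U^p=O(K^4)U^p$. Lemmas 6.3(b) and 6.4(c) then give $A=O(K^{p+5})U^p$.

Each node has fewer than $K$ tokens. By Lemma 6.6(a), the expected total price in the second round is at most
$$K\cdot\frac{W+1}{c}\sum_S\eta(S)\kappa(S)=O(K^6\log K)\,U^p.$$

Take the assignment of Lemma 6.7, in which region $G$ has mass at most $2M(G)$. Move this mass to the center of the cluster containing $G$. Apply the triangle inequality through each site of $G$, and Lemma 6.4(c) to both partitions. The resulting assignment has expected $p$-cost $O(K^{p+7}\log K)U^p$. By Fact 3.1, the integral assignment costs no more.

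*The case $p=\infty$.* Solve (1) with the cost constraint replaced by $x_{ij}=0$ whenever $d(i,j)>2U$. If this LP is infeasible, report infeasibility.

Take as sites a maximal set of points at pairwise distances above $4U$. Every center serving a site $v$ belongs to $J(v)$, so $a_h(v)\ge1$ for all $h$. After each $x_{ij}$ is sent to $v(i)$, every point travels at most $6U$.

Join two sites if they are within $12U$. Each point is assigned entirely within one component of this graph. A component therefore receives an integral, exactly fair set of points. If it has fewer than $K$ sites, make it one cluster.

In any other component, sweep a spanning tree upwards and cut off a subtree as soon as it has at least $K$ sites. Attach the final remainder to an adjacent piece. Every piece has radius $O(K)U$ and holds at least $K$ of each color.

Use Fact 3.1 to round all color counts and sizes up or down. Each changes by a factor within $1\pm1/K$. The result is $\epsilon$-fair and has cost $O(U/\epsilon)$. ∎

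### Proof of Corollary 6.2

For (a), apply Theorem 6.1 to the stricter bounds.

For (b), try $\Delta'=0,\epsilon,2\epsilon,\dots$ with the bounds $\max\{\beta_h-\Delta',1/n\}$ and $\min\{\alpha_h+\Delta',1\}$, and return the first clustering found. The algorithm succeeds for some $\Delta'\le\Delta+\epsilon$, and $\epsilon$-fairness adds at most $\epsilon$. The relative version is the same, using $(1+\epsilon)(1+t+\epsilon)\le1+t+4\epsilon$. ∎
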